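# Certifying the particle filter by nudging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle filter does not tell its user whether it has worked. The known error bounds involve mixing constants that are rarely available, and variance estimators are justified only asymptotically. We show that nudging, i.e., moving a few particles without correcting their weights, supplies the missing guarantee. If the particles are moved to a *dominant* state, then the positive and negative moments of the evidence estimate are bounded by the exact evidences of neighbouring nudged models. These inequalities involve no constants and hold for every data set and time horizon. A dominant state can be built from an upper bound on the transition density, which is never evaluated. We deduce finite-sample confidence intervals for the evidence, computable error bounds for the filter, and an exact posterior sampler. Their validity requires no mixing. When the model does mix, at an unknown rate, the intervals have the optimal order of width, the error bounds attain the Monte Carlo rate uniformly over time, and the sampler has quadratic cost. We also prove that nudging is necessary. Without it, tight confidence bounds and exact samples can require exponentially many simulations, even when the states are independent.

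## 1 Introduction

### 1.1 Background

Particle filters (PFs) are a standard tool for state-space models (SSMs) whose transition kernel can be simulated but not evaluated. Under mixing conditions, a bootstrap PF (BPF) with $N$ particles has error $O(N^{-1/2})$ uniformly over time. Its estimate of the evidence $Z=\mathsf p(y_{1:T})$ has relative variance $O(T/N)$ for $N\ge T$ (Del Moral and Guionnet 2001; Del Moral 2004; Cérou et al 2011). Recent time-uniform results also cover non-compact spaces (Del Moral and Gerber 2026).

These bounds are *a priori*. Their constants depend on stability properties that the user of a complex simulator does not know. Variance estimators computed from the particles (Chan and Lai 2013; Lee and Whiteley 2018) are consistent as $N\to\infty$, but cannot detect an important region that no particle has visited. Chatterjee and Diaconis (2018) analyse this failure for importance sampling.

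For the evidence, the difficulty is one-sided. The BPF estimate is unbiased, so Markov's inequality gives a lower confidence bound. The upper bounds of Grosse et al (2015) and Zhao et al (2024) need an exact posterior sample, which is free for simulated data but not for real data. Exact samplers have their own requirements. Lee et al (2014) need a known minorisation constant. Deligiannidis et al (2020) need the transition density, or a bounded unbiased estimate of it, and pay $O(T^3)$. Andrieu et al (2012) need to bound the progeny of every possible reference path.

Akyildiz and Míguez (2020) introduced the nudged PF (NuPF), which moves $M$ particles to states of higher likelihood and leaves the weights uncorrected. They proved that the error rate is preserved when $M\le\sqrt N$. They also observed that the NuPF overestimates the evidence, and that nudging reduces the variance of evidence estimates. An increase of the evidence of the nudged model has been proved for one particular scheme in their paper, and for suitable data-dependent step sizes by González et al (2024). Neither result controls the output of a run with finitely many particles.

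### 1.2 Contribution

We show that the upward bias caused by $O(\sqrt N)$ nudged particles can be made to dominate the Monte Carlo error, so that it serves as an error bar.

- First, we strengthen the definition of nudging and prove moment inequalities for the resulting estimate $\hat Z_M$ (Theorem 1). In particular, $\mathbb P(Z>e^v\hat Z_M)\le e^{-Mv}$ for all $N$, $T$ and data.
- Second, two runs give a confidence interval for $Z$ that is valid for finite $N$ (Theorem 2). For stable models its relative width is $O(\sqrt{T\log(1/\delta)/N})$, which is optimal (Proposition 3).
- Third, we compute an error bound for any proposed value of a filter expectation (Theorem 3). For stable models it is of the order of the true error plus $N^{-1/2}$, uniformly over time.
- Fourth, two nudged particles turn the BPF into an exact sampler that needs neither transition densities nor a minorisation constant (Theorem 4).
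- Finally, tight confidence bounds for $Z$ and exact samples can have exponential cost for every algorithm that does not nudge (Theorem 5).

Several ingredients have precedents. Adding one observation at the upper end of the range is a known device for bounding a mean (Gaffke 2005; Learned-Miller and Thomas 2019). Replacing a reference path by a worst case underlies Andrieu et al (2012, 2018), Huggins and Roy (2019) and Deligiannidis et al (2020). The second-moment case of Theorem 1 for the BPF is close to the expansion of Cérou et al (2011). Lee et al (2014) also add an artificial state, and Lenser and Veloso (2000) redraw particles from the likelihood. To our knowledge, the negative-moment inequality for particle filters and the certificates derived from it are new.

### 1.3 Organisation

Section 2 recalls the model and the NuPF. Section 3 defines and constructs dominant states. The results are stated in Section 4 and illustrated in Section 5, and Section 6 concludes. Proofs are in the appendices.

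### 1.4 Notation

We write $(\varphi,\mu)=\int\varphi\,d\mu$, $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. For a kernel $\tau$, we set $\tau\mu=\int\tau(\cdot|x)\mu(dx)$ and $\tau\varphi(x)=(\varphi,\tau(\cdot|x))$. Inequalities between measures hold setwise. The $L_p$ norm of a random variable is $\|\cdot\|_p$. Unless stated otherwise, the observations are fixed and probabilities refer to the randomness of the algorithms.

## 2 Background

### 2.1 State space models

On a standard Borel space $\mathsf X$, let $x_0\sim\pi_0$ and $x_t|x_{t-1}\sim\tau_t(\cdot|x_{t-1})$. Given $x_t$, the observation $y_t$ has density $g_t(y_t|x_t)$ with respect to a measure $\lambda_t$. We abbreviate this density to $g_t(x_t)$. The filter is $\pi_t$, the posterior law of $x_{1:T}$ is $\Pi$, and the evidence is $Z$.

The kernels are accessible only through *calls* to a simulator. A call at $(t,x)$ returns an independent draw from $\tau_t(\cdot|x)$.

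**Assumption 1.** $0<g_t(x)\le1$ for all $x\in\mathsf X$ and $t\in[T]$.

This is assumed throughout. Any other known upper bound on the likelihood can be absorbed into $\lambda_t$. We also use the window likelihoods $L_{t,u}(x)=\mathsf p(y_{t:u}|x_t=x)$, given by
$$L_{t,u}=g_t\,\tau_{t+1}L_{t+1,u},\qquad L_{u+1,u}=1 .$$

### 2.2 Nudged particle filter

We consider the NuPF with batch nudging and a nudging map that is constant, equal to $\star_t$, at time $t$.

> **Algorithm 1 (NuPF).** Set $\pi_0^N=\pi_0$. For $t=1,\dots,T$:
> 1. Draw $x_t^{(1)},\dots,x_t^{(N)}$ independently from $\tau_t\pi_{t-1}^N$.
> 2. Replace $x_t^{(1)},\dots,x_t^{(M)}$ by $\star_t$.
> 3. Let $\pi_t^N\propto\sum_i g_t(x_t^{(i)})\,\delta_{x_t^{(i)}}$.
>
> Return $\hat Z_M=\prod_{t=1}^T\frac1N\sum_i g_t(x_t^{(i)})$.

The BPF is the case $M=0$. For $0\le j\le N$, let $Z_j$ be the exact evidence of the *nudged model* with kernels $(1-\frac jN)\tau_t+\frac jN\delta_{\star_t}$. Thus $Z_0=Z$.

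Conditioning on the set $\mathcal T=\{t_1<\dots<t_r\}\subset[T]$ of nudging times, with $t_{r+1}=T+1$, gives
$$Z_j=\sum_{\mathcal T}\Big(\frac jN\Big)^{|\mathcal T|}\Big(1-\frac jN\Big)^{T-|\mathcal T|}W_{\mathcal T},\qquad W_{\mathcal T}=\mathsf p(y_{1:t_1-1})\prod_{i=1}^rL_{t_i,t_{i+1}-1}(\star_{t_i}). \tag{1}$$
For $j<N$ we define
$$\zeta_j=\Big(1-\frac jN\Big)^{-T}Z_j=\sum_{\mathcal T}\Big(\frac j{N-j}\Big)^{|\mathcal T|}W_{\mathcal T},\qquad D_j=\log\frac{\zeta_j}Z. \tag{2}$$
The sequence $\zeta_j$ is increasing and convex, with $\zeta_0=Z$.

## 3 Dominant nudging

### 3.1 General definition

Raising the current likelihood need not raise the evidence. Take two states, $0$ and $1$. At odd times, let the kernel send both to $0$, with $g(0)=\frac12$ and $g(1)=1$. At even times, let the kernel be the identity, with $g(0)=1$ and $g(1)=\frac14$. Nudging to the maximiser of $g$ with probability $\varepsilon$ changes the evidence per period from $\frac12$ to $\frac12-\frac\varepsilon4+\frac{3\varepsilon^2}4$. This is smaller for $0<\varepsilon<\frac13$.

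We therefore ask the nudge to raise the likelihood of every window that starts at the current time.

**Definition 1.** The states $\star_1,\dots,\star_T$ are *dominant* if $L_{t,u}(x)\le L_{t,u}(\star_t)<\infty$ for every state $x$ and all $t\le u\le T$.

### 3.2 How to obtain a dominant state

If the kernels do not depend on the previous state, any maximiser of $g_t$ is dominant. In general we add a dominant state to the model, using the following information.

**Assumption 2.** There are known constants $m\in\mathbb N$ and $K\ge1$, and probability measures $\rho_u$ that we can sample, such that
$$\int\mathbf 1_A(x_u)\prod_{t=u-m+1}^ug_t(x_t)\,\tau_t(dx_t|x_{t-1})\le K\rho_u(A)$$
for all $m<u\le T$, all $x_{u-m}\in\mathsf X$ and all measurable $A$.

For example, suppose that the transition densities have a known upper bound and the likelihoods are integrable in $x$. We can then take $m=1$ and $\rho_u(dx)\propto g_u(x)\,dx$. The assumption implies no mixing, since it holds for every model on a finite space.

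For $u\le m$ set $\rho_u=\pi_0$. Add to $\mathsf X$ the states $\star,\circ_1,\dots,\circ_m$, with likelihoods $g_t(\star)=K+m$ and $g_t(\circ_i)=1$. Their transitions are
$$\tau_{t+1}(\cdot|\circ_i)=\delta_{\circ_{i+1}}\ \ (i<m),\qquad \tau_{t+1}(\cdot|\circ_m)=\tau_{t+1}\rho_t,$$
$$\tau_{t+1}(\cdot|\star)=\frac{K\delta_{\circ_1}+\sum_{i=1}^m\tau_{t+1}(\cdot|\circ_i)}{K+m}.$$
In words, a nudged particle receives the weight $K+m$. Its descendants wait for at most $m$ steps with unit weight and then restart from $\rho$. The new states cannot be reached from $\mathsf X$, so $Z$, $\pi_t$ and $\Pi$ are unchanged.

**Proposition 1.** Under Assumption 2, the states $\star_t=\star$ are dominant in the enlarged model.

See Appendix A for a proof. Whenever Assumption 2 is invoked below, Algorithm 1 is run on this enlarged model.

## 4 Analysis

### 4.1 Moments of the evidence estimate

**Theorem 1.** Suppose that the likelihoods are positive and the states $\star_t$ are dominant. Then $Z=Z_0\le Z_1\le\dots\le Z_N$ and $\mathbb E\hat Z_M=Z_M$. Moreover, for every integer $p\ge1$ and every $w\ge0$,
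$$\mathbb E\big[\hat Z_M^{\,p}\big]\le Z_MZ_{M+1}\cdots Z_{M+p-1}\qquad\text{if }M+p-1\le N, \tag{3}$$
$$\mathbb E\big[(w+\hat Z_M)^{-p}\big]\le\frac1{(w+Z_{M-1})\cdots(w+Z_{M-p})}\qquad\text{if }p\le M. \tag{4}$$

See Appendix A for a proof. Thus, in the $p$-th moment, the Monte Carlo error accumulated over all $T$ steps is no larger than the effect of nudging $p$ more, or $p$ fewer, particles.

**Corollary 1.** For $1\le M<N$ and $v\ge0$,
$$\mathbb P\big(Z>e^v\hat Z_M\big)\le e^{-Mv},\qquad \frac{\operatorname{Var}\hat Z_M}{Z_M^2}\le\Big(1+\frac1M\Big)^T-1. \tag{5}$$

The first bound follows from (4) with $p=M$ and Markov's inequality. The second follows from (3) with $p=2$, because (1) gives $Z_{M+1}\le(1+1/M)^TZ_M$. Neither bound depends on the model or the data. For dominant nudging, they account for both the overestimation and the stability observed by Akyildiz and Míguez (2020).

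### 4.2 Size of the bias

The validity of the procedures below does not depend on the size of the bias, but their efficiency does. We bound $D_j$ in two situations. The first is the usual setting for uniform convergence.

**Assumption 3.** There are $a>0$ and $m'\in\mathbb N$ such that $g_t\ge a$ on $\mathsf X$, and the $m'$-step kernels satisfy $\tau_{t+m'|t}(\cdot|x)\ge a\,\tau_{t+m'|t}(\cdot|x')$ for all $t$ and all $x,x'\in\mathsf X$.

**Proposition 2.** Let Assumption 2 hold.

(a) Under Assumption 3, $D_j\le\Lambda Tj/(N-j)$, with $\Lambda=(K+m)a^{-(m+m'+2)}$.

(b) Suppose instead that the data are generated by the model, that $K$ does not depend on them, and that $\rho_u$ depends only on $y_{1:u}$. Let $B=\{y_t\in B_t\text{ for all }t\}$, where $\lambda_t(B_t)\le V$ and $V\ge1$. Then, with $\Lambda=(K+m)V^{m+1}$ and the expectation taken over the data,
$$\mathbb E[\mathbf 1_BD_j]\le\Lambda Tj/(N-j).$$

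See Appendix B for a proof. Part (b) requires no mixing at all.

### 4.3 Confidence intervals for the evidence

Fix $\delta\in(0,1)$ and an integer $k\ge1$ with $6k\le N$. Run one BPF, and one NuPF with $M=3k$. With $\eta=k^{-1}\log(2/\delta)$, set
$$Z^+=e^\eta\Big(1-\frac{2k}N\Big)^{-T}\hat Z_{3k},\qquad Z^-=2e^{-\eta}\hat Z_0-Z^+ .$$

**Theorem 2.** Suppose that the hypotheses of Theorem 1 hold.

(a) With probability at least $1-\delta$, we have $Z^-\le Z\le Z^+$.

(b) On the same event, if $Z^->0$, the number $(Z^+/Z^--1)/(2k)$ bounds the relative variance of $\hat Z_0$. It also bounds the total variation distance between $\Pi$ and the law of a path drawn from a BPF with $N$ particles.

(c) If $\eta+D_{3k}\le1$, then $\mathbb E(Z^+-Z^-)_+\le8(\eta+D_{3k})Z$.

See Appendix C for a proof. The choice $k=\lceil\sqrt{N\log(2/\delta)/T}\rceil$ nudges $O(\sqrt N)$ particles and requires no knowledge of $\Lambda$. In the setting of Proposition 2(a), it gives
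$$\mathbb E\,\frac{(Z^+-Z^-)_+}Z\le8(1+12\Lambda)\sqrt{\frac{T\log(2/\delta)}N} \tag{6}$$
as soon as $N\ge(1+12\Lambda)^2T\log(2/\delta)$. For an unstable model the interval may be wide, but its coverage is still guaranteed.

### 4.4 Error bounds that are uniform over time

Let $\varphi:\mathsf X\to[0,1]$, and let $c\in[0,1]$ be a given approximation of $(\varphi,\pi_T)$, produced by any method. We bound its error using the last $\ell$ time steps.

Put $s=T-\ell$. We need a known constant $\kappa$ and a probability measure $\nu$, which we can sample, such that
$$\pi_s\le\kappa\nu. \tag{7}$$
For $s>m$, Assumption 2 gives $\pi_s\le K\rho_s/\mathsf p(y_{s-m+1:s}|y_{1:s-m})$. Hence (7) holds with $\nu=\rho_s$ in the following cases.

- If $g_t\ge a$, it holds with $\kappa=Ka^{-m}$, whether or not the kernels mix.
- If the data are generated by the model and $\lambda_t(B_t)\le V$, it holds with $\kappa=KV^m/\beta$, except with probability at most $\beta+\sum_{t=s-m+1}^s\mathbb P(y_t\notin B_t)$.

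Let $n=\lfloor N^{1/3}\rfloor$. A *probe at $z$* is a BPF with $n$ particles, started from $x_s=z$ and run over times $s+1,\dots,T$. It returns its evidence estimate $\hat b$ and the number $\hat H=\hat b\,[(\varphi,\pi_T^n)-c]$. Set $I=\lceil\frac12\log_2N\rceil$ and
$$R_i=\lceil2^{-5i/4}N/n\rceil,\qquad J_0=\lceil4\kappa\log(3/\delta)\rceil,\qquad J_i=\lceil2^{i+4}\log(3\cdot2^i/\delta)\rceil\ \ (i\ge1).$$

> **Algorithm 2 (error bound).**
> 1. Run the NuPF over times $s+1,\dots,T$ with $n$ particles and $M=4$, placing all particles at $\star$ at time $s+1$. Let $b^+$ be its evidence estimate multiplied by $3/\delta$.
> 2. For each level $i=0,\dots,I$, draw $J_i$ points from $\nu$ and average $R_i$ independent probes at each point.
> 3. Let $b^-$ be one quarter of the smallest average of $\hat b$ at level $0$. For $i\ge1$, let $h_i$ be the largest absolute value of an average of $\hat H$ at level $i$.
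> 4. Return
> $$\mathcal E=\min\Big\{1,\ \frac\kappa{b^-}\Big[2^{-I}b^++\sum_{i=1}^I2^{-i}\big(h_i+2b^+R_i^{-3/4}\big)\Big]\Big\}.$$

The low levels detect small errors at typical starting points, and the high levels detect large errors at rare ones. This allocation follows Levin's work investment strategy (see Goldreich 2017).

**Theorem 3.** Suppose that Assumption 2 and (7) hold, and that $N\ge\max(8,\ell)^3$. Algorithm 2 makes $O(N\ell)$ calls, with a constant depending only on $\kappa$ and $\delta$, and
$$\mathbb P\big(|(\varphi,\pi_T)-c|\le\mathcal E\big)\ge1-\delta .$$
If Assumption 3 also holds, then
$$\mathbb E\,\mathcal E\le C\Big(|(\varphi,\pi_T)-c|+\frac1{\sqrt N}+e^{-\ell/C}\Big),$$
where $C$ depends only on $a,m,m',K,\kappa$ and $\delta$.

See Appendix D for a proof. With $\ell=\lceil\log^2N\rceil$, the last term is $O(N^{-1/2})$ whatever the mixing rate. An estimate from a stable BPF is therefore certified at the Monte Carlo rate, and neither the bound nor its cost grows with $T$.

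### 4.5 Exact sampling

For a path $x=x_{1:T}$, let $\hat Z^x$ be the output of Algorithm 1 with $M=1$ and $\star_t$ replaced by $x_t$. This is the conditional PF of Andrieu et al (2010). Given $w>0$, define
$$q(x)=\mathbb E\frac w{w+\hat Z^x},\qquad q_\star=\mathbb E\frac w{w+\hat Z_2}.$$
One run of the corresponding filter simulates a coin with either probability. Inequality (4) will imply that $q_\star\le q(x)$ for every path. This allows a Bernoulli factory, described in Appendix E, to simulate a coin with probability $q_\star/(2q(x))$.

> **Algorithm 3 (exact sampler).** Let $w$ be the output of a pilot NuPF with $M=1$. Repeat:
> 1. Run a BPF, draw a particle from $\pi_T^N$, and let $X$ be its ancestral path.
> 2. With probability $w/(w+\hat Z_0)$, start a new round.
> 3. Otherwise, output $X$ and stop with probability $q_\star/(2q(X))$.

**Theorem 4.** Under the hypotheses of Theorem 1, for every $N\ge2$, the output of Algorithm 3 has law exactly $\Pi$. The expected number of filter runs is at most $1000\,Z_2/Z$.

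See Appendix E for a proof. In the setting of Proposition 2(a), any choice $N\asymp T$ gives $O(T^2)$ expected calls. A poor choice of $N$ affects the running time but not the law of the output.

### 4.6 Nudging is necessary

Call an algorithm *unnudged* if each of its calls at a time $t\ge2$ is made at a point returned by an earlier call. It may be randomised and adaptive. This class includes BPFs with any resampling rule, conditional PFs started from simulated paths, and all diagnostics computed from them.

Let $\nu$ now be a non-atomic $\sigma$-finite measure with $(g_t,\nu)<\infty$. Let $\mathcal C$ be the class of all sequences of kernels with $\tau_t(\cdot|x)\le3\nu$. Algorithms know $\pi_0$, the likelihoods and $\nu$. Assumption 2 holds throughout $\mathcal C$, with $m=1$ and $\rho_t\propto g_t\nu$.

**Theorem 5.** Take any model with $\tau_t(\cdot|x)\le\nu$ for all $t$ and $x$, and let $Z$ be its evidence. Let $G=\prod_{t=1}^T(g_t,\mu_t)$, where $\mu_t\le\nu$ are arbitrary probability measures.

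(a) Suppose that an unnudged algorithm makes at most $n$ calls and returns an upper confidence bound $U$ for the evidence, with level $1-\delta$ throughout $\mathcal C$. Then, on the given model, $\mathbb P(U\ge G/(2n))\ge1-2\delta$.

(b) Suppose that an unnudged algorithm samples exactly from the posterior throughout $\mathcal C$. Then, on the given model, it stops within $n$ calls with probability at most $8nZ/G$.

For instance, take
$$\mathsf X=[0,1],\qquad\nu(dx)=2\,dx,\qquad g_t(x)=\tfrac{1+x}2,\qquad\tau_t(\cdot|x)\text{ uniform}. \tag{8}$$
With $\mu_t$ uniform on $[\frac12,1]$, we get $G/Z=(7/6)^T$. The states are independent and the BPF performs well. Yet an unnudged algorithm needs on the order of $(7/6)^T$ calls to certify $Z$ within a constant factor, or to sample exactly. With nudging, $O(T^2)$ calls suffice.

The order of (6) cannot be improved by any algorithm, nudged or not.

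**Proposition 3.** In example (8), let $\delta\le1/16$ and $\log(1/\delta)\le NT$. Consider any confidence interval for the evidence that has level $1-\delta$ throughout $\mathcal C$ and uses at most $NT$ calls. With probability at least $7/16$, its length is at least $\frac Z{12}\sqrt{T\log(1/\delta)/N}$.

See Appendix F for the proofs of both results.

## 5 Examples

### 5.1 Simulators with additive noise

Let $x_t=\Psi_t(x_{t-1},\omega_t)+u_t$ and $y_t=x_t+v_t$. Here $\Psi_t$ is an arbitrary random map, and $u_t\sim\mathcal N(0,Q)$ and $v_t\sim\mathcal N(0,R)$ are independent and nondegenerate. This includes Euler–Maruyama simulators with additive noise, whose transition densities over several steps are intractable. Normalise $g_t$ to have maximum $1$. Then Assumption 2 holds with
$$m=1,\qquad\rho_t=\mathcal N(y_t,R),\qquad K=\max\big\{1,(\det R/\det Q)^{1/2}\big\}.$$
Nothing needs to be known about $\Psi_t$.

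Partial observations call for $m>1$. Suppose that $\Psi_t(x,\omega)=Ax+F_t(x)$, where $F_t$ has a known bound, and that $y_t=Cx_t+v_t$ with $(A,C)$ observable. Take $m=\dim\mathsf X$. By observability, $x_u$ is a linear function of the last $m$ observations and noise variables, up to a bounded term. Half of each Gaussian exponent then yields a Gaussian $\rho_u$, and the other half makes the remaining integrals finite.

### 5.2 Stochastic volatility

Let $x_t\sim\mathcal N(\mu+\phi(x_{t-1}-\mu),\sigma_v^2)$ and $y_t\sim\mathcal N(0,e^{x_t})$, with $y_t\ne0$. For $\lambda_t(dy)=dy/(|y|\sqrt{2\pi e})$, we have $g_t\le1$ and $\int g_t(x)\,dx=\sqrt{2\pi e}$. Assumption 2 holds with $m=1$ and $K=\max\{1,\sqrt e/\sigma_v\}$, where $\rho_t$ is the law of $\log(y_t^2/\chi_1^2)$.

Assumption 3 fails here, but Theorems 2 and 4 still apply. For data from the stationary model, $\log|y_t|$ has exponential tails. Proposition 2(b) therefore applies with $V=O(\log T)$ and $\mathbb P(B)\ge1-1/T$. For typical data, $O(T\log^2T)$ particles suffice to certify the evidence to a fixed relative precision, or to sample exactly in a bounded expected number of runs.

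## 6 Conclusions

Nudging towards a dominant state makes the bias of the particle filter one-sided, and large enough to cover its random error. This gives guarantees that can be computed from the output and remain valid when the filter is unstable. Without nudging, such guarantees can be exponentially more expensive.

The results have limits. A single gradient step is generally not dominant. The constant $K$ typically grows exponentially with the state dimension, and our numerical constants are not optimised. Finally, we certify the computation for the assumed model, not the fit of that model to the data.

## Appendix A. Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** By construction,
$$L_{t,u}(\star)=KL_{t+1,u}(\circ_1)+\sum_{i=1}^mL_{t,u}(\circ_i), \tag{9}$$
so $\star$ dominates each $\circ_i$. Let $x\in\mathsf X$. If $u\le t+m$, the first term equals $K\ge1\ge L_{t,u}(x)$. If $u>t+m$, it equals $K(\tau_{t+m+1}L_{t+m+1,u},\rho_{t+m})$. This is at least $L_{t,u}(x)$, by Assumption 2 and $g_t(x)\le1$. ∎

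Theorem 1 rests on a one-step inequality. Let $X_1,\dots,X_N$ be i.i.d., and set
$$S_k(f)=\frac1N\Big(kf(\star)+\sum_{i>k}f(X_i)\Big),\qquad\bar S_k(f)=\mathbb ES_k(f).$$

**Lemma 1.** If $0<f_j\le f_j(\star)<\infty$ for every $j$, then, for $p$ as in (3) and (4) respectively,
$$\mathbb E\prod_{j=M}^{M+p-1}S_M(f_j)\le\prod_{j=M}^{M+p-1}\bar S_j(f_j),\qquad\mathbb E\prod_{j=M-p}^{M-1}\frac1{S_M(f_j)}\le\prod_{j=M-p}^{M-1}\frac1{\bar S_j(f_j)}.$$

*Proof.* Let $k<N$, and let $P_k=\prod_jS_k(f_j)$, where $j$ ranges over any fixed set of indices. Then $P_k$ is symmetric in $X_{k+1},\dots,X_N$. Also $P_k\le P_{k+1}$, and $P_{k+1}$ is independent of $X_{k+1}$.

For $f\ge0$, put $Y=[kf(\star)+(N-k)f(X_{k+1})]/N$, so that $\mathbb EY=\bar S_k(f)$. Exchangeability gives $\mathbb E[S_k(f)P_k^{\pm1}]=\mathbb E[YP_k^{\pm1}]$. Replacing $P_k$ by $P_{k+1}$ on the right yields
$$\mathbb E[S_k(f)P_k]\le\bar S_k(f)\,\mathbb EP_{k+1},\qquad\mathbb E[S_k(f)/P_k]\ge\bar S_k(f)\,\mathbb E[1/P_{k+1}].$$

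Apply the first inequality with $k=M$ and $f=f_M$. It reduces the first claim for $(M,p)$ to the claim for $(M+1,p-1)$. The case $p=1$ is trivial.

Apply the second inequality with $k=M-1$, $f=f_{M-1}$ and indices $M-p,\dots,M-1$. One factor cancels, leaving
$$\mathbb E\prod_{j=M-p}^{M-1}\frac1{S_M(f_j)}\le\frac1{\bar S_{M-1}(f_{M-1})}\,\mathbb E\prod_{j=M-p}^{M-2}\frac1{S_{M-1}(f_j)}.$$
This reduces the second claim for $(M,p)$ to the claim for $(M-1,p-1)$. ∎

**Proof of Theorem 1.** For $\varepsilon=j/N$, define the backward functions of the nudged model by $f_T^j=g_T$ and
$$f_t^j=g_t\big[(1-\varepsilon)\tau_{t+1}f_{t+1}^j+\varepsilon f_{t+1}^j(\star_{t+1})\big]. \tag{10}$$
Decomposing at the first nudge gives
$$f_t^j=(1-\varepsilon)^{T-t}L_{t,T}+\sum_{u=t}^{T-1}\varepsilon(1-\varepsilon)^{u-t}f_{u+1}^j(\star_{u+1})\,L_{t,u}.$$
By dominance, $f_t^j\le f_t^j(\star_t)$. The bracket in (10) is therefore nondecreasing in $\varepsilon$ for fixed $f_{t+1}^j$. Backward induction shows that $f_t^j$ is nondecreasing in $j$. So is
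$$Z_j=(1-\varepsilon)(f_1^j,\tau_1\pi_0)+\varepsilon f_1^j(\star_1).$$

Now run Algorithm 1 with $M$ nudged particles. Let $\mathcal F_t$ be generated by the particles up to time $t$. Let $A_t$ be the product of the first $t$ factors of $\hat Z_M$, with $A_0=1$. Put
$$\Gamma_0^j=Z_j,\qquad\Gamma_t^j=\frac{A_{t-1}}N\sum_{i=1}^Nf_t^j(x_t^{(i)}).$$
Then $\Gamma_T^j=\hat Z_M$ for every $j$.

Given $\mathcal F_{t-1}$, the particles that are not nudged are i.i.d. with law $\tau_t\pi_{t-1}^N$. In the notation of Lemma 1, and using (10),
$$w+\Gamma_t^j=S_M(w+A_{t-1}f_t^j),\qquad w+\Gamma_{t-1}^j=\bar S_j(w+A_{t-1}f_t^j). \tag{11}$$
Hence $\Gamma_t^M$ is a martingale. By Lemma 1, both
$$\prod_{j=M}^{M+p-1}\Gamma_t^j\qquad\text{and}\qquad\prod_{j=M-p}^{M-1}(w+\Gamma_t^j)^{-1}$$
are supermartingales. Comparing times $0$ and $T$ proves the theorem. ∎

We record two facts about the conditional PF. Since $f_t^1(x_t)\le f_t^1(\star_t)$, the computation (11) shows that $\Gamma_t^1$ is a supermartingale for that filter. Thus
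$$\mathbb E\hat Z^x\le Z_1\qquad\text{for every path }x. \tag{12}$$
Next, let $X$ be the ancestral path of a particle drawn from $\pi_T^N$ in a BPF. The extended-target identity of Andrieu et al (2010) states that, for measurable $F\ge0$,
$$\mathbb E\big[\hat Z_0F(X,\hat Z_0)\big]=Z\int\mathbb E\big[F(x,\hat Z^x)\big]\,\Pi(dx). \tag{13}$$

## Appendix B. Proof of Proposition 2

(a) Bound the first $m'$ likelihoods between $a$ and $1$, and use the mixing inequality. This gives $\sup_{\mathsf X}L_{t,u}\le a^{-(m'+1)}\inf_{\mathsf X}L_{t,u}$.

A chain started from $\star$ at time $t$ is in $\mathsf X$ by time $t+m+1$. With the convention that empty windows have likelihood $1$, we get
$$L_{t,u}(\star)\le(K+m)\sup_{\mathsf X}L_{t+m+1,u},\qquad\inf_{\mathsf X}L_{t,u}\ge a^{m+1}\inf_{\mathsf X}L_{t+m+1,u}.$$
Therefore
$$L_{t,u}(\star)\le\Lambda\inf_{\mathsf X}L_{t,u}. \tag{14}$$
By the Markov property, $\mathsf p(y_{1:t_1-1})\prod_i\inf_{\mathsf X}L_{t_i,t_{i+1}-1}\le Z$. Hence $W_{\mathcal T}\le\Lambda^{|\mathcal T|}Z$, and (2) gives $e^{D_j}\le(1+\Lambda j/(N-j))^T$.

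(b) Each window likelihood on the right of (9) begins with at most $m+1$ steps of likelihood $1$. The remaining factor is a probability density in the later observations, and its initial law depends only on earlier observations. Hence, for fixed $y_{1:t-1}$, the integral of $L_{t,u}(\star)$ over $B_t\times\dots\times B_u$ is at most $\Lambda$.

The data have density $Z$. Integrating the segments of $W_{\mathcal T}$ from last to first gives $\mathbb E[\mathbf 1_BW_{\mathcal T}/Z]\le\Lambda^{|\mathcal T|}$. Thus
$$\mathbb E\,e^{\mathbf 1_BD_j}\le1+\sum_{\mathcal T\ne\emptyset}\Big(\frac{\Lambda j}{N-j}\Big)^{|\mathcal T|}=\Big(1+\frac{\Lambda j}{N-j}\Big)^T,$$
and Jensen's inequality concludes the proof. ∎

## Appendix C. Proof of Theorem 2

(a) Theorem 1 gives $\mathbb E\hat Z_{3k}^{-k}\le Z_{2k}^{-k}$ and $\mathbb E\hat Z_0^k\le Z_k^k$. By Markov's inequality, with probability at least $1-\delta$, both $Z^+\ge\zeta_{2k}$ and $e^{-\eta}\hat Z_0\le\zeta_k$ hold. On this event, $Z^+\ge Z$. By convexity, $Z^-\le2\zeta_k-\zeta_{2k}\le Z$.

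(b) On the same event, convexity gives
$$\frac{Z_1}Z-1\le\frac{\zeta_{2k}/Z-1}{2k}\le\frac{Z^+/Z^--1}{2k}.$$
The left side bounds the relative variance of $\hat Z_0$, by (3). Next, take $F(x,z)=\mathbf 1_A(x)/z$ in (13). Jensen's inequality and (12) give $\mathbb P(X\in A)\ge(Z/Z_1)\Pi(A)$. The total variation distance is therefore at most $1-Z/Z_1\le Z_1/Z-1$.

(c) Write $D=D_{3k}$. We have
$$\frac{(Z^+-Z^-)_+}{2Z}\le\Big(\frac{Z^+}Z-1\Big)_++\eta+\Big(1-\frac{\hat Z_0}Z\Big)_+.$$
Since $Z^+\ge\hat Z_{3k}$, (5) gives
$$\mathbb E(1-Z^+/Z)_+\le\mathbb E\big(\log(Z/\hat Z_{3k})\big)_+\le\frac1{3k}.$$
Also $\mathbb EZ^+\le e^{\eta+D}Z$. So the first term has expectation at most $e^{\eta+D}-1+1/(3k)$.

By (3) and convexity, the last term has expectation at most
$$\sqrt{\frac{e^D-1}{3k}}\le\frac{e^D-1}2+\frac1{6k}.$$
Using $e^x-1\le2x$ on $[0,1]$, we obtain $\mathbb E(Z^+-Z^-)_+/Z\le6\eta+6D+1/k$. Finally, $1/k\le2\eta$. ∎

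## Appendix D. Proof of Theorem 3

We use an instance of the fourth moment method (Berger 1997).

**Lemma 2.** Let $\bar Y$ be the average of $R$ independent copies of $Y$, where $\|Y\|_4\le b$. Then $\mathbb P(|\bar Y|+2bR^{-3/4}\ge|\mathbb EY|)\ge1/16$.

*Proof.* We may assume $\mathbb EY\ge0$ and $b>0$. Put $S=R(\bar Y-\mathbb EY)$ and $\sigma^2=\mathbb ES^2$. Then $\mathbb ES^4\le16Rb^4+3\sigma^4$.

If $\sigma<2bR^{1/4}$, Cantelli's inequality gives $\mathbb P(S\ge-2bR^{1/4})\ge1/2$. Otherwise $\mathbb ES^4\le4\sigma^4$, and Hölder's inequality gives $(\mathbb E|S|)^2\ge\sigma^6/\mathbb ES^4\ge\sigma^2/4$. Since $\mathbb ES_+=\mathbb E|S|/2$, we get $\mathbb P(S>0)\ge(\mathbb ES_+)^2/\sigma^2\ge1/16$. ∎

**Cost.** The number of particles used per time step is
$$n+\sum_iJ_iR_in\le n+\sum_iJ_i(2^{-5i/4}N+n)=O(N+n\sqrt N\log N)=O(N).$$

**Validity.** Consider the model on times $s+1,\dots,T$ started from $x_s=z$. Let $b(z)$ be its evidence and $r(z)$ its filter expectation of $\varphi$ at time $T$. With $H=b\,(r-c)$, Bayes' rule and (7) give
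$$|(\varphi,\pi_T)-c|=\frac{|(H,\pi_s)|}{(b,\pi_s)}\le\frac{\kappa\,(|H|,\nu)}{(b,\pi_s)}. \tag{15}$$
Unnormalised BPF estimates are unbiased (Del Moral 2004), so a probe at $z$ has $\mathbb E\hat b=b(z)$ and $\mathbb E\hat H=H(z)$.

*Moments.* Define $f_t^j$ by (10) with $\varepsilon=j/n$, and let $b_\star=f_{s+1}^3(\star)$. By (3), $\|\hat H\|_4\le\|\hat b\|_4\le b_\star$ for every $z$. Moreover, $b_\star$ is the quantity $Z_3$ for the model started at $\star$. By (4) with $p=1$ and Markov's inequality, $b^+\ge b_\star$ except with probability $\delta/3$.

*Denominator.* Choose $b_0$ with $\nu(b<b_0)\le1/(2\kappa)\le\nu(b\le b_0)$. By (7), $(b,\pi_s)\ge b_0/2$. By Markov's inequality, each average at level $0$ is at most $2b_0$ with probability at least $1/(4\kappa)$. Hence $b^-\le b_0/2$ except with probability $\delta/3$.

*Numerator.* Let $v(q)=\sup\{u:\nu(|H|\ge u)\ge q\}$. This function is nonincreasing and bounded by $b_\star$, so
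$$(|H|,\nu)=\int_0^1v(q)\,dq\le2^{-I}b_\star+\sum_{i=1}^I2^{-i}v(2^{-i}).$$
A point drawn from $\nu$ satisfies $|H|\ge v(2^{-i})$ with probability at least $2^{-i}$. By Lemma 2,
$$\mathbb P\big(h_i+2b_\star R_i^{-3/4}<v(2^{-i})\big)\le(1-2^{-i-4})^{J_i}\le2^{-i}\delta/3 .$$
A union bound and (15) prove the first claim.

**Size.** Under Assumption 3 we use two standard facts (Del Moral and Guionnet 2001; Del Moral 2004, Chapters 4 and 7). Their constants depend only on $a$ and $m'$.

- Filters started from any two priors are within $Ce^{-\ell/C}$ in total variation after $\ell$ steps.
- For every prior and time, the BPF estimate of a $[0,1]$-valued function has $L_8$ error at most $C/\sqrt n$.

The first fact gives
$$d:=\sup_z|r(z)-c|\le|(\varphi,\pi_T)-c|+Ce^{-\ell/C}.$$

Let $\underline b=\inf_{\mathsf X}L_{s+1,T}$, so that $\underline b\le\inf b$. Expanding as in (1), and using (14) and $\ell\le n$,
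$$f_{s+1}^7(\star)\le\Lambda(1+7\Lambda/n)^\ell\,\underline b\le C\underline b .$$
Theorem 1 then gives $\mathbb Eb^+\le C\underline b$ and $\|\hat b\|_8\le C\underline b$. Consequently $|H|\le C\underline b\,d$. By Hölder's inequality and the second fact, $\|\hat H\|_4\le C\underline b\,(n^{-1/2}+d)$.

An average of $R_i$ centred probes therefore has $L_4$ norm at most $C\underline b\,R_i^{-1/2}(n^{-1/2}+d)$. Taking the maximum of $J_i$ such averages costs a factor $J_i^{1/4}$. Since $R_in\ge2^{-5i/4}N$,
$$\mathbb Eh_i\le C\underline b\,J_i^{1/4}\big(d+2^{5i/8}N^{-1/2}\big).$$
The series $\sum_i2^{-3i/8}J_i^{1/4}$ converges. In addition, $2^{-I}\le N^{-1/2}$ and
$$\sum_i2^{-i}R_i^{-3/4}\le(n/N)^{3/4}\sum_i2^{-i/16}\le CN^{-1/2}.$$
So the square bracket in $\mathcal E$ has expectation at most $C\underline b\,(d+N^{-1/2})$.

Finally, Chebyshev's inequality gives $\mathbb P(b^-<\underline b/8)\le CJ_0/R_0\le CN^{-1/2}$. Since $\mathcal E\le1$, we conclude that $\mathbb E\,\mathcal E\le C(d+N^{-1/2})$. ∎

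## Appendix E. Proof of Theorem 4

Condition on $w$. By (4), (12) and Jensen's inequality,
$$q_\star\le\frac w{w+Z_1}\le q(x).$$

**The coin.** We build it in three steps.

1. Use the two-coin method (Gonçalves et al 2017). With probability $\frac13$, flip the $q_\star$-coin and return $1$ on heads. Otherwise flip the $q(x)$-coin and return $0$ on heads. Repeat until a head appears. The result is a coin with probability $u=q_\star/(q_\star+2q(x))\le\frac13$, and its expected cost is at most $3/(2q(x))$ runs.
2. Huber (2016, Theorem 1) simulates a $Cu$-coin using at most $9.5C/\epsilon$ flips of a $u$-coin on average, provided that $C>1$ and $Cu<1-\epsilon$. With $C=2$ and $\epsilon=\frac14$, a $2u$-coin costs at most $76$ flips on average.
3. Draw $i\ge1$ with probability $2^{-i}$, and return $1$ if $i$ flips of the $2u$-coin are all heads.

The success probability is $\sum_{i\ge1}u^i=q_\star/(2q(x))$. By Wald's identity, the expected cost is at most $228/q(x)$ runs.

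**Exactness.** Apply (13) with $F(x,z)=\mathbf 1_A(x)/(w+z)$. A round reaches step 3 with $X\in dx$ with probability $(Z/w)\,q(x)\,\Pi(dx)$. It therefore outputs a path in $dx$ with probability $\frac{Zq_\star}{2w}\Pi(dx)$, which is proportional to $\Pi$.

**Cost.** A round costs at most $1+228Z/w$ runs on average. By Jensen's inequality, it succeeds with probability at least $Z/(2(w+Z_2))$. The expected total given $w$, including the pilot, is thus at most
$$1+2\Big(\frac wZ+\frac{Z_2}Z+228+228\frac{Z_2}w\Big).$$
Theorem 1 gives $\mathbb Ew=Z_1\le Z_2$ and $\mathbb E[1/w]\le1/Z$. The expectation is therefore at most $917\,Z_2/Z$. ∎

## Appendix F. Proofs of Theorem 5 and Proposition 3

**Proof of Theorem 5.** We hide a region of high likelihood that the chain rarely enters.

Partition $\mathsf X$ into countably many cells of $\nu$-measure at most $\epsilon$. Let $A$ contain each cell independently with probability $\frac12$. All limits below are taken as $\epsilon\to0$, with $n$ and $T$ fixed.

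For a measure $\mu\le\nu$ of mass at most $1$, the variance of $\mu(A)$ is at most $\epsilon/4$. Hence $\mu(A)-\mu(\mathsf X)/2\to0$ in probability, uniformly in $\mu$. This remains true, uniformly, after conditioning on the status of a bounded number of cells.

For a probability measure $\mu\le\nu$, let $\mu^E=\mu(\cdot|E)$ if $\mu(E)\ge\frac13$, and let $\mu^E=\mu$ otherwise. Put $\beta=1/(2n)$ and define
$$\tilde\tau_1(\cdot|x)=(1-\beta)\,\tau_1(\cdot|x)^{A^c}+\beta\mu_1^A,\qquad\tilde\tau_t(\cdot|x)=\begin{cases}\tau_t(\cdot|x)^{A^c},&x\notin A,\\ \mu_t^A,&x\in A\end{cases}\quad(t\ge2).$$
This model belongs to $\mathcal C$. By considering the paths that stay in $A$, we see that its evidence $\tilde Z$ satisfies
$$\mathbb P(\tilde Z\le u)\to0\qquad\text{for every }u<\beta G. \tag{16}$$

Let $\psi(v)=v^{-1}\mathbf 1\{v\ge\frac13\}$. If $t=1$ or $x\notin A$, then
$$\tilde\tau_t(dx'|x)\ge(1-\beta)^{\mathbf 1\{t=1\}}\,\psi\big(\tau_t(A^c|x)\big)\,\mathbf 1\{x'\notin A\}\,\tau_t(dx'|x). \tag{17}$$
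For an unnudged algorithm, (17) applies to each call as long as all earlier outputs lie outside $A$. We may therefore multiply these inequalities along a transcript of $n'\le n$ calls.

Fix the transcript and average over $A$. All outputs lie outside $A$ with probability at least $2^{-n'}$. Given this event, the product of the $\psi$ factors has expectation $2^{n'}-o(1)$, uniformly in the transcript. Let $\tilde{\mathbb P}$ denote probability under the modified model, averaged over $A$. Since $(1-\beta)^n\ge\frac12$, every event $E$ determined by the first $n$ calls and the internal randomness of the algorithm satisfies
$$\tilde{\mathbb P}(E)\ge\big(\tfrac12-o(1)\big)\mathbb P(E). \tag{18}$$

(a) For $u<\beta G$, (16) and (18) give
$$\delta\ge\tilde{\mathbb P}(U<\tilde Z)\ge\tfrac12\mathbb P(U<u)-o(1).$$
Let $\epsilon\to0$ and then $u\uparrow\beta G$.

(b) Let $E$ be the event that the algorithm stops within $n$ calls, and let $X_1$ be the first coordinate of its output. Requiring $X_1\notin A$ fixes at most one more cell. The argument for (18) thus gives
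$$\tilde{\mathbb P}(X_1\notin A)\ge\big(\tfrac14-o(1)\big)\mathbb P(E).$$

Let $\tilde Z_{\rm out}$ be the contribution to $\tilde Z$ of the paths with $x_1\notin A$. Averaged over $A$, the prior measure of these paths has mass at most $1-\beta+o(1)$. By (17), it dominates $1-\beta-o(1)$ times the original prior law. Since $\prod_tg_t\le1$, it follows that $\mathbb E\tilde Z_{\rm out}\le Z+o(1)$.

Exactness and (16) now give
$$\tilde{\mathbb P}(X_1\notin A)=\mathbb E[\tilde Z_{\rm out}/\tilde Z]\le\frac Z{\beta G}+o(1).$$
Hence $\mathbb P(E)\le4Z/(\beta G)=8nZ/G$. ∎

**Proof of Proposition 3.** Let $\theta=\frac14\sqrt{\log(1/\delta)/(NT)}\le\frac14$. Consider the alternative kernels with density $1-2\theta$ on $[0,\frac12)$ and $1+2\theta$ on $[\frac12,1]$. Their evidence is
$$Z'=Z(1+\theta/3)^T\ge Z(1+\theta T/3).$$

Each call contributes $-\frac12\log(1-4\theta^2)\le4\theta^2$ to the Kullback–Leibler divergence of the original transcript law from the alternative one. The total divergence is therefore at most $\frac14\log(1/\delta)$.

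Let $E$ be the event that the interval misses $Z'$. It has probability at most $\delta$ under the alternative. By the data processing inequality,
$$\mathbb P(E)\log(1/\delta)\le\tfrac14\log(1/\delta)+\log2,$$
so $\mathbb P(E)\le\frac12$. With probability at least $\frac12-\delta\ge\frac7{16}$, the interval contains both $Z$ and $Z'$. ∎
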